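\documentclass[11pt]{article}
\usepackage[a4paper,width=150mm,top=25mm,bottom=25mm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newcommand{\td}{\tilde d}
\newcommand{\un}{\underline{n}}
\newcommand{\eps}{\varepsilon}

\title{The Exact Worst-Case Profit Loss of a Single Lead-Time Quote in an Observable M/M/1 Make-To-Order System}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider an observable M/M/1 Make-To-Order system in which identical strategic customers pay a fixed fee, lower than the value of service, and are compensated for lateness at a rate not exceeding their waiting cost. For CARA utility, Benioudakis, Burnetas and Ioannou characterized the profit-maximizing dynamic and single lead-time quotations and found numerically that their profits are close. We determine the exact worst case. For every strictly increasing concave utility and every load $\rho$, a single quote earns at least a fraction $\kappa=0.8746\ldots$ of the optimal dynamic profit. For $\rho\ge 1/4$, the relative gain from dynamic quotation is at most $\rho/((1+2\rho)(1+\rho+\rho^2))$. Both bounds are attained under risk neutrality and under every CARA utility. If customers accept the first $\un\ge1$ positions without compensation, the gain is also at most $2/(5\un)$, and the order $1/\un$ is best possible. In contrast, for every CARA utility and every $\rho\ge1/4$, the best single quote can lose the entire social benefit, and a socially optimal single quote need not exist.
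\end{abstract}

\section{Introduction}

A firm that produces to order can attract impatient customers by promising a lead-time and paying for any delay beyond it. The promise may be adapted to the current backlog, or it may be the same for everyone. A common promise is easier to advertise and administer. However, it must be generous enough for the last customer the firm wishes to admit, so it overcompensates those who find a shorter queue. The question of this paper is how expensive this can be.

We use the model of \citet{BBI}, an observable M/M/1 queue with identical customers, a fixed entrance fee and a fixed compensation rate. For Constant Absolute Risk Aversion (CARA) utility, their Theorems 1 and 2 identify the optimal dynamic profit $P^*$ and the optimal single-quote profit $P_c^*$. Their conclusion that the two are close rests on computational experiments.

Our main contribution is the sharp inequality between these two values. We assume that the fee is below the value of service and that the compensation rate is at most the waiting cost. For every strictly increasing concave utility, Theorem~\ref{thm:main} gives
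\[
P_c^*\ \ge\ \kappa P^*,\qquad \kappa=0.8746\ldots,
\]
and determines the exact worst-case ratio at each load $\rho\ge1/4$. The extremal instances occur under risk neutrality and under every CARA utility. The single quote can be chosen among those that the optimal dynamic policy already uses. Theorem~\ref{thm:large} shows that the worst-case gain from dynamic quotation is of order $1/\un$, where $\un\geq1$ is the balking threshold without compensation.

The experiments of \citet{BBI} show an even smaller gap for a social optimizer. Theorem~\ref{thm:social} shows that the comparison is reversed in the worst case: under CARA utility a single quote guarantees no positive fraction of the social benefit. The same construction gives a counterexample to the existence statement in their Theorem 4.

Section~\ref{sec:lit} discusses earlier work and Section~\ref{sec:model} sets up the model. Sections~\ref{sec:profit} and~\ref{sec:social} treat the provider and the social optimizer. Section~\ref{sec:risk} discusses risk aversion, Section~\ref{sec:num} evaluates the bounds, and Section~\ref{sec:concl} concludes. The proofs are in the appendices.

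\section{Literature Review}\label{sec:lit}

The study of joining decisions in observable queues began with \citet{Naor}. State-dependent fees were analyzed by \citet{CF} and \citet{Borgs}, and \citet{HS} compare monopoly and social thresholds under nonlinear utilities. \citet{ABK} and \citet{BBIu} study payments that depend on the realized delay of risk-averse customers in unobservable queues. Dynamic lead-time quotation under other demand models is treated by \citet{DH}, \citet{AO} and \citet{SGK}.

The closest work is \citet{BBI}, and all references to its numbered statements concern the arXiv version. The model, the maximal acceptable quotes and the reduction to a choice of threshold are due to its authors. Our Proposition~\ref{prop:opt} restates that reduction for a general utility.

Worst-case guarantees for static policies are known in several pricing models. \citet{BES} prove a $15/19$ guarantee for loss systems, and \citet{ES23,ES26} treat multiclass loss systems and vehicle sharing networks. For the M/M/1 queue with regular valuations and a holding cost, \citet{BE} show that a static price with an admission cutoff earns half of the optimal value. In those models demand responds to price alone. Here customers react to the queue, there is no separate cutoff, and one quote produces a different payment in each state, so those guarantees do not apply. We know of no earlier worst-case bound for the present model.

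Our proof uses two familiar ideas. One is the equal-revenue argument for uniform prices, in which the best uniform revenue bounds what each customer can contribute (see, e.g., \citealp{GHKSW}). The other is the comparison of risks through stop-loss transforms \citep{SS}.

\section{Model Description}\label{sec:model}

Customers arrive at a single First-Come-First-Served server in a Poisson stream of rate $\lambda$, and service times are exponential with rate $\mu$. We choose the time unit so that $\mu=1$, and write $\rho=\lambda/\mu>0$. Service is worth $R$, the fee is $p$, and each unit of sojourn time costs the customer $c$. A customer who is quoted $d\in[0,\infty]$ receives $l$ per unit of sojourn time beyond $d$. Throughout,
\begin{equation}\label{eq:ass}
0\le p<R,\qquad 0<l\le c,
\end{equation}
and we put $a=c-l$ and $b=R-p$. The cases $l=0$ and $p=R$ are degenerate. In the first, quotes have no effect, and in the second, a single quote admits either everybody or nobody.

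An arrival who sees $k-1$ customers is offered \emph{position} $k$. Her sojourn time $T_k$ is the sum of $k$ independent unit exponentials. Her delay cost net of compensation is $h_d(T_k)$, where
\[
h_d(x)=cx-l(x-d)^+=ax+l\min(x,d).
\]
The utility $u:\mathbb R\to\mathbb R$ is strictly increasing and concave, with $u(0)=0$. This includes the risk-neutral case $u(z)=z$ and the CARA case $u(z)=(1-e^{-rz})/r$, $r>0$. The customer joins if and only if
\[
B_k(d)=E\,u\bigl(b-h_d(T_k)\bigr)\ge0 .
\]
The value $B_k(d)=-\infty$ is allowed. If she joins, the provider expects to earn $G_k(d)=p-lL_k(d)$, where $L_k(d)=E(T_k-d)^+$. In particular,
\begin{equation}\label{eq:L}
L_1(d)=e^{-d},\qquad L_2(d)=(2+d)e^{-d},\qquad L_3(d)=\bigl(1+\tfrac12(2+d)^2\bigr)e^{-d}.
\end{equation}
We call position $k$ \emph{admissible} if $B_k(0)\ge0$.

\begin{lemma}\label{lem:basic}
\begin{itemize}
\item[(i.)] $L_j\le (j/k)L_k$ for $j\le k$. Also $L_{k+1}\le L_k+1$ and $L_1+L_3\ge 2L_2$.
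\item[(ii.)] If $k$ is admissible, the quotes accepted in position $k$ form a closed interval $[0,\td_k]\subseteq[0,\infty]$.
\item[(iii.)] If $k+1$ is admissible, then so is $k$, and $\td_k\ge\td_{k+1}+a/l$. Moreover, $\td_k>\td_{k+1}$ whenever $\td_k<\infty$.
\end{itemize}
\end{lemma}

Let $\un$ be the number of positions with $\td_k=\infty$. It is finite, because $B_k(\infty)\le u(b-ck)$. We shall use the sums
\[
A_k=\sum_{j=1}^k\rho^j,\qquad Z_k=1+A_k,\qquad W_k=\sum_{j=1}^k j\rho^j,\qquad \theta_k=\frac{A_k}{Z_k}.
\]
Here $\theta_k$ is the throughput of the M/M/1/$k$ queue, which increases with $k$.

A dynamic policy is a sequence of quotes $D=(d_1,d_2,\ldots)$. It has \emph{threshold} $N$ if $N+1$ is the first position in which customers balk. Its long-run profit and social benefit are then
\[
P(D)=\frac1{Z_N}\sum_{k=1}^N\rho^kG_k(d_k),\qquad
S(D)=\frac1{Z_N}\sum_{k=1}^N\rho^k\bigl(G_k(d_k)+B_k(d_k)\bigr).
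\]
Let $P^*$ and $S^*$ be their suprema over policies with a finite threshold. For a single quote, that is, $d_k=d$ for all $k$, we write $P_c(d)$ and $S_c(d)$, with suprema $P_c^*$ and $S_c^*$.

An infinite threshold is possible only when $l=c$, and gives a steady state only when $\rho<1$. The profit of such a policy is the limit of the profits of its truncations. Allowing it would therefore leave $P^*$ unchanged and could not lower $P_c^*$.

\section{Profit Maximization-Worst Case of a Single Quote}\label{sec:profit}

We first express both optimal profits through the quotes $\td_k$ and derive a restriction that concavity imposes on the dynamic payments. We then compare the two classes of policies.

\subsection{Dynamic quotation}

Let $y_k=lL_k(\td_k)$ be the least expected compensation that fills position $k$. By Lemma~\ref{lem:basic}, $y_k$ is nondecreasing in $k$. Put $H(0)=H_c(0)=0$ and, for admissible $N$,
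\[
H(N)=\frac1{Z_N}\sum_{k=1}^N\rho^k(p-y_k),\qquad
H_c(N)=\frac1{Z_N}\sum_{k=1}^N\rho^k\bigl(p-lL_k(\td_N)\bigr).
\]

\begin{proposition}\label{prop:opt}
The function $H$ has a maximizer $n_P\ge\un$. The policy $(\td_1,\ldots,\td_{n_P},\infty,\ldots)$ is optimal, and $P^*=H(n_P)$. Furthermore, $P_c(\td_N)\ge H_c(N)$ for admissible $N$, and $P_c^*=\sup_NH_c(N)$.
\end{proposition}

For risk-neutral customers, $y_k=(ck-b)^+$ is convex in $k$. For a general utility there is no such formula. The next lemma supplies a substitute for convexity in the first three positions, which is all we shall need.

\begin{lemma}\label{lem:three}
If position $3$ is admissible, then
\[
\text{(i.)}\quad y_2\le\tfrac34y_1+\tfrac12y_3,\qquad\qquad
\text{(ii.)}\quad lL_1(\td_2)\le\tfrac3{10}y_1+\tfrac25y_2 .
\]
\end{lemma}

\subsection{Single quotation}

Define
\[
\eps(\rho)=\frac{\rho}{(1+2\rho)(1+\rho+\rho^2)},\qquad
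\bar\eps(\rho)=\begin{cases}\eps(\rho),&\rho\ge1/4,\\ 2/15,&\rho<1/4.\end{cases}
\]
The function $1/\eps(\rho)=\rho^{-1}+3+3\rho+2\rho^2$ is convex. Its minimum is $6.9768\ldots$, attained at the positive root $\rho^*=0.4554\ldots$ of $4\rho^3+3\rho^2=1$. Since $\eps(1/4)=8/63<2/15<\eps(\rho^*)$, we have $\eps(\rho)\le\bar\eps(\rho)\le\eps(\rho^*)$ for all $\rho$.

\begin{proposition}\label{prop:upper}
If $N$ is admissible and $H(N)>0$, then
\[
H(N)\le\bigl(1+\bar\eps(\rho)\bigr)\max_{1\le k\le N}H_c(k).
\]
\end{proposition}

The idea of the proof is as follows. If every single quote earns little, then the payments $y_k$ must be large, and this limits the dynamic profit too. The resulting bound is exact for two positions. When there are more, Lemma~\ref{lem:three} shows that the extra positions cannot be cheap enough to push the gain above $\bar\eps(\rho)$.

For the matching examples we need the integrability condition
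\begin{equation}\label{eq:int}
E\,u(-a_0T_2)>-\infty\quad\text{for some }a_0>0.
\end{equation}
It holds for the risk-neutral utility and for every CARA utility.

\begin{proposition}\label{prop:tight}
For every $\rho>0$ and every $u$ satisfying \eqref{eq:int}, there are parameters with $0<p<R$ and $0<l<c$ such that $P^*=(1+\eps(\rho))P_c^*>0$.
\end{proposition}

Taking $N=n_P$ in Proposition~\ref{prop:upper} and combining the three propositions gives the main result.

\begin{theorem}\label{thm:main}
Let $u$ be strictly increasing and concave, and let \eqref{eq:ass} hold.
\begin{itemize}
\item[(i.)] If $\rho\ge1/4$, then
\[
P^*\le\left(1+\frac{\rho}{(1+2\rho)(1+\rho+\rho^2)}\right)P_c^*.
\]
If $\rho<1/4$, then $P^*\le\frac{17}{15}P_c^*$.
\item[(ii.)] For every $\rho>0$,
\[
P_c^*\ge\kappa P^*,\qquad\text{where }\ \kappa=\frac1{1+\eps(\rho^*)}=0.8746\ldots
\]
\item[(iii.)] For each $u$ satisfying \eqref{eq:int}, suitable $R,p,c,l$ give equality in the first bound of (i.) at any prescribed $\rho\ge1/4$, and equality in (ii.) at $\rho=\rho^*$.
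\end{itemize}
When $P^*>0$, the guarantees are achieved by one of the single quotes $\td_1,\ldots,\td_{n_P}$.
\end{theorem}

The bounds in (i.) and (ii.) hold for each pair $(p,l)$. They therefore remain valid if both classes of policies may also optimize a state-independent fee and compensation rate subject to \eqref{eq:ass}.

The extremal instances of Proposition~\ref{prop:tight} have $\un=1$. The guarantee improves when customers tolerate longer queues without compensation.

\begin{theorem}\label{thm:large}
Under the assumptions of Theorem~\ref{thm:main}, if $\un\ge1$, then for every $\rho>0$,
\[
P^*\le\Bigl(1+\frac{2}{5\un}\Bigr)P_c^*.
\]
Conversely, for every even $m\ge32$ there is a risk-neutral instance with $\rho=1$, $\un=m$ and $P^*\ge\bigl(1+\frac1{36m}\bigr)P_c^*>0$.
\end{theorem}

\section{Social Benefit-Worst Case of a Single Quote}\label{sec:social}

A social optimizer uses the quote both to insure customers against long delays and to control admission. A single quote short enough to insure the first customer properly may attract a second one whose admission is harmful. The next theorem shows that this conflict can absorb the whole benefit.

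\begin{theorem}\label{thm:social}
Fix a CARA utility with coefficient $r>0$ and a load $\rho\ge1/4$. Each of the following occurs for some parameters with $0<p<R$ and $0<l<c$.
\begin{itemize}
\item[(i.)] $S_c^*=0<S^*$.
\item[(ii.)] The ratio $S_c^*/S^*$ is positive but smaller than any prescribed positive number, and no single quote attains $S_c^*$.
\end{itemize}
\end{theorem}

Theorem 4 of \citet{BBI} asserts that a socially optimal single quote always exists. It relies on their Lemma 4, whose proof treats the excluded lower endpoint of the interval of quotes with threshold $n_0$ as feasible for threshold $n_0-1$. Since indifferent customers join, that endpoint induces threshold $n_0+1$. Part (ii.) shows that the conclusion can indeed fail. Their results on profit maximization are not affected.

\section{Effects of Risk Aversion}\label{sec:risk}

For the provider, risk aversion changes which instances are extremal but leaves the worst-case ratio unchanged. By Theorem~\ref{thm:main}, the minimum of $P_c^*/P^*$ equals $\kappa$ under risk neutrality and for each fixed $r>0$.

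For the social optimizer the effect is abrupt. Under risk neutrality, $G_k+B_k=R-ck$ does not depend on the quote. By Lemma~\ref{lem:basic}, every finite threshold of a dynamic policy can also be induced by a single quote, so $S_c^*=S^*$. For each $r>0$ the worst-case ratio is zero by Theorem~\ref{thm:social}.

A guarantee with an additive term does survive. Joining CARA customers have $0\le B_k\le1/r$, so $S_c^*\ge P_c^*$ and $S^*\le P^*+\min(\lambda,\mu)/r$. Hence
\[
S_c^*\ge\kappa\Bigl(S^*-\frac{\min(\lambda,\mu)}{r}\Bigr).
\]

\section{Numerical Illustration}\label{sec:num}

Table~\ref{tab} lists the exact worst-case ratios given by Theorem~\ref{thm:main}.

\begin{table}[ht]
\centering
\begin{tabular}{|c|c|c|c|c|c|c|c|}
\hline
$\rho$ & $1/4$ & $\rho^*$ & $1/2$ & $5/6$ & $1$ & $2$ & $5$\\ \hline
$\min P_c^*/P^*$ & 0.8873 & 0.8746 & 0.8750 & 0.8899 & 0.9000 & 0.9459 & 0.9855\\ \hline
\end{tabular}
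\caption{Worst-case profit ratio as a function of the load, rounded down.}\label{tab}
\end{table}

A simple extremal instance at $\rho=1/2$ is $u(z)=z$, $R=8$, $p=6$, $c=2$, $l=1$. The single quotes $\infty$ and $0$ both earn $2$. Quoting $\infty$ in position $1$ and $0$ in position $2$ earns $16/7$.

The base case of \citet{BBI} has $\rho=5/6$ and $\un=6$. Theorem~\ref{thm:large} guarantees the ratio $15/16$, and their computed ratio is $93.66/94.91\approx0.987$.

The first formula in Theorem~\ref{thm:main}(i.) cannot be extended down to $\rho=1/5$. At that load take $u(z)=z$, $R=4.58$, $p=3.58$, $c=1$ and $l=2/3$. Exactly three positions are admissible, with $(y_1,y_2,y_3)=(0,1,2)$, $\td_3=0$ and $lL_1(\td_2)=1/(2+\td_2)>1/2.52$. Substitution gives $P_c^*=H_c(1)=3.58/6$ and $H(3)/P_c^*>1.117$, whereas $1+\eps(1/5)<1.116$.

\section{Conclusions}\label{sec:concl}

In the observable M/M/1 model with identical customers, concave utility and parameters satisfying \eqref{eq:ass}, a single lead-time quote loses at most $1-\kappa\approx12.54\%$ of the optimal profit, and this loss can occur. Under CARA utility no purely multiplicative guarantee holds for the social benefit. We have not determined the exact ratio at individual loads below $1/4$, or the best constant in Theorem~\ref{thm:large}. Systems with several servers or with heterogeneous customers are natural next cases.

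\section*{Appendix A}

\begin{proof}[Proof of Lemma~\ref{lem:basic}]
(i.) For finite $d$, memorylessness gives $L_k(d)=E(k-M)^+$, where $M$ is Poisson with mean $d$. The map $k\mapsto(k-M)^+$ is convex, has increments at most one, and vanishes at $0$. This gives all three inequalities. For $d=\infty$ they are trivial.

(ii.) The function $B_k$ is nonincreasing. It is left-continuous on $(0,\infty]$ by monotone convergence.

(iii.) Write $T_{k+1}$ as $T_k$ plus an independent unit exponential. Then
\[
h_{d+a/l}(T_k)\le h_d(T_k)+a\le E\bigl[h_d(T_{k+1})\mid T_k\bigr].
\]
Jensen's inequality gives $B_k(d+a/l)\ge B_{k+1}(d)$. This proves everything except strictness when $a=0$. In that case $\td_k\ge b/c>0$, and $B_k$ is continuous on $[0,\infty)$ by bounded convergence. If $\td_k<\infty$, then $B_k(\td_k)=0$. Since $\min(T_{k+1},\td_k)>\min(T_k,\td_k)$ with positive probability, $B_{k+1}(\td_k)<0$.
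\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:opt}]
A policy with threshold $N$ has $d_k\le\td_k$ for $k\le N$. It therefore earns at most $H(N)$, and at most $H_c(N)$ if it is a single quote. For $N\ge\un$, the policy $(\td_1,\ldots,\td_N,\infty,\ldots)$ has threshold $N$ and earns $H(N)$. For $N>\un$, the single quote $\td_N$ has threshold $N$ by Lemma~\ref{lem:basic}(iii.) and earns $H_c(N)$. For $N\le\un$,
\[
H(N)=H_c(N)=p\theta_N\le p\theta_{\un}=P_c(\infty).
\]
It remains to show that $H$ has a maximizer when all positions are admissible. Then $y_k\ge l(k-\td_{\un+1})$ for $k>\un$, so $y_k>p$ for all $k$ beyond some $K$. Hence $H(N)\le\max(0,H(K))$ for $N\ge K$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:three}]
(i.) Put $\Lambda=\frac34L_1(\td_1)+\frac12L_3(\td_3)$. We must show that $L_2(\td_2)\le\Lambda$. This is immediate if $L_2(\td_3)\le\Lambda$. Otherwise $\td_3$ is finite and there is a finite $d>\td_3$ with $L_2(d)=\Lambda$. It suffices to prove $B_2(d)\ge0$.

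Let $\Delta=d-\td_3$ and $\omega=e^{d-\td_1}\ge0$. Multiplying $L_2(d)=\Lambda$ by $e^d$ and using \eqref{eq:L}, we get
\[
\tfrac34\omega=2+\td_3+\Delta-\bigl(\tfrac32+\td_3+\tfrac14\td_3^{\,2}\bigr)e^\Delta
\le2+\Delta-\tfrac32e^\Delta\le\tfrac12\bigl(1-\Delta-\tfrac32\Delta^2\bigr).
\]
Consequently
\begin{equation}\label{eq:omega}
\Delta<\tfrac47,\qquad \omega\le1-\Delta,\qquad \omega\le\tfrac23e^{-\Delta},
\end{equation}
and in particular $d<\td_1$. If $l\Delta\le a$, then $d\le\td_2$ by Lemma~\ref{lem:basic}(iii.). So assume $l\Delta>a$.

Let $Y_1=h_{\td_1}(T_1)$, $Y_2=h_d(T_2)$, $Y_3=h_{\td_3}(T_3)$ and $\Pi_i(t)=E(Y_i-t)^+$. We claim that
\begin{equation}\label{eq:stoploss}
\Pi_1(t)+\Pi_3(t)\ge2\Pi_2(t)\qquad\text{for all }t\ge0.
\end{equation}
On $[0,\infty)$ the function $y\mapsto u(b)-u(b-y)$ is increasing, convex and zero at $0$. It is therefore an integral of the functions $(y-t)^+$, $t\ge0$, against a nonnegative measure. Thus \eqref{eq:stoploss} implies $2B_2(d)\ge B_1(\td_1)+B_3(\td_3)\ge0$, as required.

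\emph{The range $t\le cd$.} For any quote $q$,
\[
(h_q(x)-t)^+\ge(cx-t)^+-l(x-q)^+,
\]
with equality if $t\le cq$. By Lemma~\ref{lem:basic}(i.),
\[
\Pi_1(t)+\Pi_3(t)\ge 2cL_2(t/c)-l\bigl(L_1(\td_1)+L_3(\td_3)\bigr)\ge2cL_2(t/c)-2l\Lambda=2\Pi_2(t).
\]

\emph{The range $t\ge cd$.} If $a=0$, then $\Pi_2(t)=0$. Otherwise put
\[
\eta=l/a>\tfrac74,\qquad \delta=\eta\Delta,\qquad \tau=\frac{\eta}{1+\eta},\qquad s_1=(1+\eta)(\td_1-d),
\]
and let $\pi_i(s)=a^{-1}e^{d+s}\,\Pi_i(cd+as)$ for $s\ge0$. For $t\ge cq$ we have $E(h_q(T_k)-t)^+=aL_k((t-lq)/a)$. Together with the equality case above and \eqref{eq:L}, this gives
\begin{gather*}
\pi_2(s)=2+d+s,\qquad \pi_3(s)=e^{-\delta}\bigl(1+\tfrac12(2+d+s+\delta)^2\bigr),\\
\pi_1(s)=\begin{cases}(1+\eta)e^{\tau s}-\eta\omega e^s,&s\le s_1,\\ \omega^{-\eta},&s\ge s_1.\end{cases}
\end{gather*}
Let $f=\pi_1+\pi_3-2\pi_2$. The first range shows that $f(0)\ge0$.

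For $s\ge s_1$, \eqref{eq:omega} gives $\pi_1\ge(3/2)^{7/4}e^\delta>2e^\delta$. Hence $\pi_1+\pi_3\ge2\sqrt{\pi_1\pi_3}\ge2\pi_2$, so $f(s)\ge0$.

On $[0,s_1)$ we have
\begin{align*}
f'(0)&=\eta(1-\omega)+(2+d+\delta)e^{-\delta}-2\ \ge\ \delta+L_2(\delta)-2\ >\ 0,\\
e^{-s}f''(s)&=\eta\tau e^{(\tau-1)s}-\eta\omega+e^{-\delta-s}.
\end{align*}
The strict inequality holds because $\delta+L_2(\delta)=E\max(T_2,\delta)>2$. If $s_1=\infty$, then $\omega=0$, so $f''>0$ and $f$ is increasing. If $s_1<\infty$, note that $e^{-s}f''(s)$ is decreasing. Thus $f''$ changes sign at most once, from positive to negative. Since $f'(0)>0$, the same is true of $f'$. Therefore $f\ge\min(f(0),f(s_1))\ge0$ on $[0,s_1]$. This proves \eqref{eq:stoploss}.

(ii.) Let $z=lL_1(\td_2)\le l$. The claim is trivial if $\td_2=\infty$. Otherwise $y_2=(2+\td_2)z$, which settles the case $\td_2\ge\frac12$. If $\td_2<\frac12$, we use $y_2\ge l(2-\td_2)$, $y_3\le3l$ and part (i.) to obtain
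\[
\tfrac52z-y_2=(\tfrac12-\td_2)z\le l(\tfrac12-\td_2)\le y_2-\tfrac12y_3\le\tfrac34y_1.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:tight}]
Let $a=a_0/2$. The function $b\mapsto Eu(b-aT_2)$ is finite and continuous on $[0,\infty)$. It is negative at $0$ and positive for large $b$. Choose $b>0$ at which it vanishes. Then $Eu(b-aT_1)>0$, so by dominated convergence $Eu(b-cT_1)\ge0$ for some $c\in(a,a_0]$. Set
\[
l=c-a,\qquad p=\frac{l(1+\rho)(1+2\rho)}{\rho},\qquad R=p+b.
\]
Then $\td_1=\infty$, $\td_2=0$, and position $3$ is not admissible. Therefore
\[
H_c(1)=p\theta_1,\qquad H_c(2)=\frac{pA_2-l\rho(1+2\rho)}{Z_2}=p\theta_1,
\]
while $H(2)=H_c(2)+l\rho/Z_2=(1+\eps(\rho))p\theta_1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:social}]
It suffices to treat $r=1$, since dividing $R,p,c,l$ by $r$ then gives an example for any $r$. Take $c=1$, $l=9/10$ and
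\[
K=\frac12+\frac1l+\frac1{l^2}=\frac{461}{162},\qquad b=\ln K,\qquad p=\frac{9}{10e}-\frac{119}{461}+\delta,
\]
where $0\le\delta\le0.05$. Then $p>0.07$ and $R=p+b<1.2$. Direct integration gives
\[
B_1(d)=1-\frac{d+1/l}{K},\qquad B_2(d)=1-\frac{d^2/2+d/l+1/l^2}{K}.
\]
Hence $\td_2=1$ and $\td_1=K-1/l>1$. Let $V_k=G_k+B_k$. We have $V_1(1)=\delta$ and $V_1'(d)=le^{-d}-1/K$. So $V_1$ is strictly decreasing on $[d^*,\infty)$, where $d^*=\ln(461/180)\in(0,1)$. The policy $(d^*,\infty,\ldots)$ has threshold $1$, and therefore
\[
S^*\ge\theta_1(\delta+\zeta),\qquad\text{where }\zeta=V_1(d^*)-V_1(1)>0
\]
does not depend on $\delta$.

Now consider a single quote $d$. If $d>\td_1$, nobody joins and $S_c(d)=0$. If $1<d\le\td_1$, the threshold is $1$ and $S_c(d)=\theta_1V_1(d)$. This is strictly below $\theta_1\delta$ and tends to $\theta_1\delta$ as $d\downarrow1$. If $d\le1$, the threshold $N$ is at least $2$. Since $u(z)\le z$, we have $V_k\le R-k$, and so
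\[
Z_NS_c(d)\le\tfrac15\rho-\tfrac45\rho^2\le0 .
\]
Thus $S_c^*=\theta_1\delta$, and this value is not attained when $\delta>0$. Take $\delta=0$ for (i.) and a small $\delta>0$ for (ii.).
\end{proof}

\section*{Appendix B}

This appendix proves Proposition~\ref{prop:upper} and Theorem~\ref{thm:large}. We write $\eps$ and $\bar\eps$ for $\eps(\rho)$ and $\bar\eps(\rho)$.

\subsection*{B.1. Reduction to inequalities in the load}

Fix an admissible $N$ with $H(N)>0$. Then $p>y_1$. All the relations we use are homogeneous in the monetary quantities, so we divide these by $p-y_1$ and assume $p-y_1=1$. Put
\[
x_k=y_k-y_1\ge0,\qquad C=\max_{1\le k\le N}H_c(k).
\]
We have $H_c(1)=\theta_1$, and no joining customer yields an expected profit above $1$. Hence $\theta_1\le C\le\theta_N$ and $H(N)\le\theta_N$. There is nothing to prove if $C=\theta_N$, so we may assume that $C\in[\theta_m,\theta_{m+1}]$ for some $1\le m<N$.

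By Lemma~\ref{lem:basic}(i.), $p-lL_j(\td_k)\ge p-(j/k)y_k\ge1-(j/k)x_k$ for $j\le k\le N$. Summing with weights $\rho^j$ gives $CZ_k\ge A_k-W_kx_k/k$, that is,
\begin{equation}\label{eq:alpha}
x_k\ge\alpha_k(C),\qquad\text{where }\ \alpha_k(t)=\frac{k(A_k-tZ_k)}{W_k}.
\end{equation}

Suppose that $\phi_1,\ldots,\phi_N$ are affine functions with $x_k\ge\phi_k(C)$. Then
\[
H(N)\le\Phi(C),\qquad\text{where }\ \Phi(t)=\frac1{Z_N}\sum_{k=1}^N\rho^k\bigl(1-\phi_k(t)\bigr).
\]
Since $\Phi$ is affine, the maximum of $\Phi(t)/t$ on $[\theta_m,\theta_{m+1}]$ is attained at an endpoint. If $\phi_k(\theta_i)=0$ for all $k\le i$, the identity $A_N-\theta_iZ_N=(Z_N-Z_i)/Z_i$ gives
\begin{equation}\label{eq:end}
\frac{\Phi(\theta_i)}{\theta_i}-1=\frac1{A_iZ_N}\sum_{k=i+1}^N\rho^k\bigl(1-Z_i\phi_k(\theta_i)\bigr).
\end{equation}
For $1\le m\le N$ and $k>m$, define
\[
\gamma_{m,k}=1-Z_m\alpha_k(\theta_m)=1-\frac{k(A_k-A_m)}{W_k},\qquad
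\Gamma_m=\frac1{A_mZ_N}\sum_{k=m+1}^N\rho^k\gamma_{m,k}.
\]
Choose $\phi_k=0$ for $k\le m$ and $\phi_k=\alpha_k$ for $k>m$. As $\alpha_{m+1}(\theta_{m+1})=0$, \eqref{eq:end} applies at both endpoints, and
\begin{equation}\label{eq:interp}
H(N)\le\bigl(1+\max(\Gamma_m,\Gamma_{m+1})\bigr)C\qquad\text{if }C\in[\theta_m,\theta_{m+1}].
\end{equation}
Note that $\Gamma_N=0$. The next two lemmas bound the other values.

\begin{lemma}\label{lem:gamma}
For $1\le m<N$ we have $\Gamma_m\le2/(5m)$. If $m\ge3$, then also $\Gamma_m\le\eps$.
\end{lemma}

\begin{proof}
Let $t_k=A_k-A_m$. For $k>m$,
\[
\frac{W_k}{k}\le\frac{W_m}{m+1}+t_k\le\sigma A_m+t_k .
\]
Here $\sigma=1$ is always valid, and $\sigma=\frac12$ is valid for $\rho\le1$ by Chebyshev's sum inequality. Thus $\gamma_{m,k}\le\sigma A_m/(\sigma A_m+t_k)$. Since $\rho^k=t_k-t_{k-1}$, comparison with an integral gives, with $x=A_N/A_m$,
\begin{equation}\label{eq:log}
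\Gamma_m\le\frac{\ln x}{Z_N}\quad\text{for all }\rho,\qquad\quad
\Gamma_m\le\frac{\ln(2x-1)}{2Z_N}\quad\text{for }\rho\le1.
\end{equation}

If $\rho\ge1$, then $Z_N\ge mx$, so $\Gamma_m\le1/(em)<2/(5m)$. If $\rho<1$, then $\rho^m>1-1/x$, and so
\[
Z_N\ge\frac{A_N}{\rho}=xZ_{m-1}\ge xm\int_0^1\rho^{mt}\,dt\ge xm\int_0^1(1-1/x)^t\,dt=\frac{m}{\ln(x/(x-1))}.
\]
With $s=x-1$ this yields $2m\Gamma_m\le\ln(1+2s)\ln(1+1/s)$. The function $v\mapsto\ln\ln(1+e^v)$ is concave, because its derivative at $v=\ln t$ is $t/((1+t)\ln(1+t))$, which decreases in $t$. The product is therefore at most $\ln^2(1+\sqrt2)<4/5$. This proves the first claim.

Now let $m\ge3$ and put $v=A_N/A_3\ge x$. We use $A_3=\rho Z_2$ and consider three ranges.

\emph{(a) $\rho\le0.65$.} From $\gamma_{m,k}\le1$ and $Z_N-Z_m\le\rho^{m+1}Z_N$ we get $\Gamma_m\le\rho^{m+1}/A_m\le\rho^3/Z_2$. This is at most $\eps$, because $\rho^2(1+2\rho)\le1$.

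\emph{(b) $0.65\le\rho\le1$.} For $t>0$, $\ln t\le0.28t-1-\ln0.28\le0.28(t+1)$. Also $Z_N\ge vZ_2$. By \eqref{eq:log}, $\Gamma_m\le0.28/Z_2$. This is at most $\eps$, because $\rho/(1+2\rho)>0.28$.

\emph{(c) $\rho\ge1$.} Here $\eps A_3=\rho^2/(1+2\rho)\ge\frac13$ and $\eps Z_3=\frac{\rho}{1+2\rho}\cdot\frac{Z_3}{Z_2}\ge\frac49$. Hence
\[
\ln v\le\frac v3+\ln3-1\le\frac49+\frac{v-1}3\le\eps Z_3+\eps A_3(v-1)=\eps Z_N,
\]
and \eqref{eq:log} applies.
\end{proof}

\begin{lemma}\label{lem:gamma2}
If $N\ge3$, then $\Gamma_2\le\eps$. For $\rho\le1/2$ this remains true when $\gamma_{2,3}$ is replaced by $1$. For $\rho\le0.45$ it remains true when every $\gamma_{2,k}$ is replaced by $1$.
\end{lemma}

\begin{proof}
Write $\gamma_{2,k}=\nu_k/w_k\le1$, where
\[
w_k=\sum_{j=1}^kj\rho^{j-1},\qquad \nu_k=1+2\rho-\sum_{j=3}^{k-1}(k-j)\rho^{j-1}.
\]
The $w_k$ increase with $k$, the $\nu_k$ decrease with $k$, and $\nu_4=1+2\rho-\rho^2\le2$.

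\emph{(a) $\rho\le0.45$.} With every $\gamma_{2,k}$ replaced by $1$, the expression is at most $\rho^2/(1+\rho)$. This is at most $\eps$ exactly when $3\rho^2+3\rho^3+2\rho^4\le1$, which holds in this range.

\emph{(b) $0.45\le\rho\le1/2$.} The inequality $\nu_4/w_4\le3/5$ is equivalent to $\rho^{-2}+2\rho^{-1}\le7+6\rho$. It holds at $0.45$, and hence throughout the range. So $\gamma_{2,k}\le3/5$ for $k\ge4$. With $\gamma_{2,3}$ replaced by $1$, the expression is at most
\[
\frac{\rho^2}{1+\rho}\Bigl(\frac{2}{5Z_3}+\frac35\Bigr)\le\frac16\Bigl(\frac{0.4}{1.7}+0.6\Bigr)<\frac17\le\eps .
\]
The last step holds because the convex function $1/\eps$ is at most $7$ at both ends of the range.

For the remaining ranges, substitute $Z_N=Z_2+\rho^2A_{N-2}$ to rewrite $\Gamma_2\le\eps$ as
\begin{equation}\label{eq:m2}
\sum_{k=3}^N\rho^{k-2}\gamma_{2,k}\le\frac{1+\rho}{1+2\rho}+\eps A_2\sum_{k=3}^N\rho^{k-2}.
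\end{equation}

\emph{(c) $1/2\le\rho\le1$.} We have
\[
\frac{1+\rho}{1+2\rho}-\rho\gamma_{2,3}=\frac{1+2\rho+\rho^2-\rho^3}{(1+2\rho)w_3}\ge\frac1{w_3},
\]
which settles $N=3$. Let $N\ge4$. In this range $\eps\ge1/9$ and $A_2\ge\frac25(w_3-1)$. The right side of \eqref{eq:m2} therefore exceeds $\rho\gamma_{2,3}$ by at least
\[
\frac1{w_3}+\frac{A_2^2}{9}\ge\frac1{w_3}+\frac{2A_2-1}{9}\ge\frac1{w_3}+\frac{4w_3}{45}-\frac15\ge\frac4{\sqrt{45}}-\frac15>0.39 .
\]
For $k\ge4$, the weighted arithmetic-geometric mean inequality gives
\[
w_k\ge\binom{k+1}2\rho^{2(k-1)/3}\ge\binom{k+1}2\rho^{k-2}.
\]
For $k\ge5$, $\nu_k$ decreases in $\rho$ on $[1/2,1]$. At $\rho=1/2$ the values of $\nu_5,\ldots,\nu_8$ are $\frac{11}8,\frac{15}{16},\frac{15}{32},-\frac1{64}$. Consequently
\[
\sum_{k=4}^N\rho^{k-2}\gamma_{2,k}\le\frac2{10}+\frac{11}{8\cdot15}+\frac{15}{16\cdot21}+\frac{15}{32\cdot28}<0.36,
\]
and \eqref{eq:m2} follows.

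\emph{(d) $\rho\ge1$.} Now $\eps A_2=\rho\theta_2/(1+2\rho)\ge2/9$, while $\gamma_{2,k}\le2/w_4\le1/5$ for $k\ge4$. Also $\rho\gamma_{2,3}\le\frac23<\frac12+\frac29$. So \eqref{eq:m2} follows by comparing terms.
\end{proof}

\subsection*{B.2. The profit guarantees}

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
If $C\ge\theta_2$, the claim follows from \eqref{eq:interp} and Lemmas~\ref{lem:gamma} and~\ref{lem:gamma2}. If $N=2$, then $\gamma_{1,2}=1/(1+2\rho)$ and $\Gamma_1=\eps$, so \eqref{eq:interp} again suffices. It remains to treat $N\ge3$ and $C\in[\theta_1,\theta_2]$.

\emph{Additional constraints.} Lemma~\ref{lem:three}(ii.) gives $p-lL_1(\td_2)\ge1-\frac25x_2+\frac3{10}y_1$. Inserting this in $H_c(2)\le C$, we find
\[
x_2\ge\xi(C)+\frac{3y_1}{2(2+5\rho)},\qquad\text{where }\ \xi(t)=\frac{5(A_2-tZ_2)}{\rho(2+5\rho)} .
\]
Lemma~\ref{lem:three}(i.) gives $x_3\ge2x_2-\frac12y_1$, so $x_3\ge2\xi(C)$ whenever $\rho\le4/5$. For $k\ge3$ we have $y_k\ge lL_k(\td_3)\ge(k/3)y_3$, and hence $x_k\ge(k/3)x_3$. In view of \eqref{eq:alpha}, we may take $\phi_1=0$, $\phi_2=\xi$ and
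\[
\begin{array}{l|c|c}
 & \phi_3 & \phi_k\ \ (k\ge4)\\ \hline
\rho\le0.45 & 2\xi & 2k\xi/3\\
0.45<\rho<1/2 & 2\xi & \alpha_k\\
\rho\ge1/2 & \alpha_3 & \alpha_k
\end{array}
\]
We show that \eqref{eq:end} is at most $\bar\eps$ at both endpoints.

\emph{The endpoint $\theta_2$.} Since $\xi(\theta_2)=0$, the three rows are covered by the three assertions of Lemma~\ref{lem:gamma2}.

\emph{The endpoint $\theta_1$.} Put $\beta_k=1-Z_1\phi_k(\theta_1)$. We must prove
\begin{equation}\label{eq:left}
\frac1{\rho Z_N}\sum_{k=2}^N\rho^k\beta_k\le\bar\eps .
\end{equation}
From $Z_1\xi(\theta_1)=5\rho/(2+5\rho)$ and the formula for $\gamma_{1,3}$ we get
\[
\beta_2=\frac2{2+5\rho},\qquad
\beta_3=\begin{cases}(2-5\rho)/(2+5\rho),&\rho<1/2,\\ (1-\rho)/(1+2\rho+3\rho^2),&\rho\ge1/2.\end{cases}
\]

Suppose first that $\rho\ge1/4$. Then $\beta_k\le0$ for $k\ge4$. Indeed, in the first row $\beta_k\le(6-25\rho)/(6+15\rho)$, and in the other two rows $W_k\beta_k\le\rho(1-2\rho-\rho^2)$. It therefore suffices to show that $\rho^2\beta_2+\rho^3\beta_3\le\eps\rho Z_3$. Since $\eps\rho Z_3=\rho^2/(1+2\rho)+\eps\rho^4$, this is equivalent to
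\begin{equation}\label{eq:last}
(1+2\rho)(2+5\rho)\beta_3\le1+\frac{(2+5\rho)\rho^2}{1+\rho+\rho^2}.
\end{equation}
The right side increases with $\rho$. On $[1/4,1/2)$ the left side is $2-\rho-10\rho^2\le9/8$, and the right side is at least $97/84>9/8$. For $\rho\ge1/2$ the left side is
\[
(2+3\rho-5\rho^2)\,\frac{1+2\rho}{1+2\rho+3\rho^2}\le\frac94\cdot\frac8{11}=\frac{18}{11},
\]
and the right side is at least $23/14>18/11$. This proves \eqref{eq:last}.

Finally, let $\rho<1/4$. Then $\beta_3>0$ and $\beta_k\le\beta_3$ for $k\ge3$. The left side of \eqref{eq:left} is at most
\[
\frac{\rho\beta_2}{Z_2}+\rho^2\beta_3
=\frac{2}{2/\rho+7+7\rho+5\rho^2}+\frac{\rho}{2+5\rho}\cdot\rho(2-5\rho)
\le\frac{32}{273}+\frac1{13}\cdot\frac15<\frac2{15},
\]
where we used that the first term increases on $(0,1/4]$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:large}]
Assume $P^*>0$, since otherwise the bound is trivial, and take $N=n_P\ge\un$ in Section B.1. Here $y_1=0$, so $C\ge H_c(\un)=\theta_{\un}$ in the normalized units. We can therefore apply \eqref{eq:interp} with $m\ge\un$, and Lemma~\ref{lem:gamma} gives the upper bound.

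For the converse take $u(z)=z$, $\rho=1$, $c=2$, $l=1$, $p=m^2$ and $b=2m$. Then $B_k(d)=2m-2k+L_k(d)$. So $\un=m$, the admissible positions are $1,\ldots,2m$, and $y_{m+j}=2j$ for $0\le j\le m$. It follows that
\[
H(m+j)=m^2-\frac{m^2+j(j+1)}{m+j+1},
\]
and $j=m/2$ gives $P^*\ge m^2-5m/6$.

By Lemma~\ref{lem:basic}(i.), $L_{m+j-i}(\td_{m+j})\ge2j-i$ for $0\le i<2j$. These terms sum to at least $2j^2$. Moreover, $m^2+2j^2\ge\frac89m(m+j)$, since $2t^2-\frac89t+\frac19>0$ for all $t$. Hence
\[
H_c(m+j)\le m^2-\frac{m^2+2j^2}{m+j+1}\le m^2-\frac89(m-1).
\]
Smaller thresholds give at most $H_c(m)$. Thus $P^*-P_c^*\ge(m-16)/18\ge m/36$, while $0<P_c^*\le m^2$.
\end{proof}

\end{document}
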